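# Parlays on Bets: How Much Stationarity Does a Sequential Test of Stochastic Dominance Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If one prospect has an upside over another in every round, must a statistician who monitors them forever find out? Arnold, Choe, Scarsini and Tsetlin (2026) show that the answer is yes for i.i.d. pairs. For non-i.i.d. data they formulate a strong (roundwise) and a weak (cumulative) null of first-order stochastic dominance. We determine how far their power guarantee extends to these nulls when the data switch regimes. Suppose that the pairs are independent, that their law is constant on unknown regimes of at least $T$ rounds, and that dominance fails by $\varepsilon$ in every round at one fixed, unknown real threshold. As $\varepsilon\to0$, the least $T$ that admits an e-process of power one is $(1+o(1))\,\varepsilon^{-1}\log(1/\varepsilon)$ for the strong null. For the weak null it is of order $\varepsilon^{-2}$. The first lower bound comes from a mixture of alternatives that lies exactly in the null. It is matched by a parameter-free strategy that places small stakes on long all-in parlays. For the strong null we also find the order of the critical drift when the violated threshold may move, and we show that evidence must accumulate very slowly in the worst case when $T\ll\varepsilon^{-2}$.

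## 1 Introduction

*First-order stochastic dominance (FSD)* compares two uncertain prospects through their entire distribution functions. Arnold et al. (2026), henceforth ACST, test it by betting. In each round, a skeptic spreads her wealth over thresholds $z$ and wagers that $X\le z<Y$. If the pairs are i.i.d. and $X$ does not dominate $Y$, she can learn where the violation lies, and her wealth grows exponentially.

Monitored data are rarely identically distributed for long. A pitcher changes between games, and a customer base changes between campaigns. In their Appendix G.2, ACST therefore introduce two nulls for general data streams. Writing $\mu_t(z)$ for the conditional CDF of $X_t$ minus that of $Y_t$, given the past, these are

$$
\mathcal H_0^{\rm s}:\ \mu_t(z)\le0\quad\forall t,z,
\qquad\qquad
\mathcal H_0^{\rm w}:\ \sum_{\ell\le t}\mu_\ell(z)\le0\quad\forall t,z. \tag{1}
$$

They observe that their bets remain valid under $\mathcal H_0^{\rm s}$, and they caution that inference needs some continuity over time. Their power theorem covers only i.i.d. data.

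We ask how much continuity is needed. Our alternatives consist of independent pairs whose law is constant on regimes of at least $T$ rounds, with $\mu_t(z^*)\ge\varepsilon$ for all $t$ at a single unknown $z^*\in\mathbb R$. Both nulls are then false at all times. With $L=\log(1/\varepsilon)$, we prove the following for small $\varepsilon$.

**(a) A sharp threshold for the strong null.** Power one is attainable if $T\ge(L+2\log L+5)/\varepsilon$. If $T\le(L-2\log L-5)/\varepsilon$, every level-$\alpha$ test has power at most $\alpha$ against some alternative, even with unlimited data.

**(b) A nearly quadratic cost for the weak null.** Against the same alternatives, the critical regime length for $\mathcal H_0^{\rm w}$ is of order $\varepsilon^{-2}$, with no logarithmic factor.

**(c) A critical drift.** Suppose instead that the law moves by at most $\Delta$ in total variation per round, and that the violated threshold may move too. The critical $\Delta$ for $\mathcal H_0^{\rm s}$ is of order $\varepsilon^2/L$.

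**(d) A price in speed.** For $20L/\varepsilon\le T\le\varepsilon^{-2}$, the best guaranteed growth rate against $\mathcal H_0^{\rm s}$ lies between $e^{-CL^2/(T\varepsilon^2)}$ and $e^{-c/(T\varepsilon^2)}$.

The threshold in (a) lies far below the $\varepsilon^{-2}$ observations needed to estimate a gap of size $\varepsilon$. The skeptic can profit without learning where the violation is in a typical regime, because she can wait for rare lucky streaks. Result (b) shows that no such shortcut exists for the weak null.

*Outline.* Section 2 gives the setting and related work. Section 3 treats the strong null, Section 4 the weak null, and Section 5 the growth rate. Section 6 concludes, and Appendix A contains the omitted proofs.

## 2 Background and related work

### 2.1 Notation and hypotheses

We observe real-valued pairs $(X_t,Y_t)_{t\ge1}$, which generate the filtration $(\mathcal F_t)$. Set

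$$
D_t(z)=\mathbf 1(X_t\le z)-\mathbf 1(Y_t\le z),\qquad \mu_t(z)=\mathbb E[D_t(z)\mid\mathcal F_{t-1}].
$$

We call $\mu_t$ the *gap*. It is computed from a regular conditional distribution, so it is right-continuous in $z$. The nulls $\mathcal H_0^{\rm s}\subset\mathcal H_0^{\rm w}$ consist of all laws of the sequence under which the respective condition in (1) holds almost surely. They allow any dependence, both within pairs and over time.

Throughout, $L=\log(1/\varepsilon)$, and "small $\varepsilon$" means $\varepsilon$ below an absolute constant. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Preliminaries on e-processes

A *level-$\alpha$ sequential test* is a rejection time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ under every null law. Its *power* against $\mathbb Q$ is $\mathbb Q(\tau<\infty)$.

An *e-process* is a nonnegative adapted process with $\mathbb E_{\mathbb P}E_\tau\le1$ for every null law and every finite stopping time. A *test supermartingale*, which is a nonnegative supermartingale started at one under every null law, is an example. By Ville's inequality, rejecting when $E_t\ge1/\alpha$ gives a level-$\alpha$ test.

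An e-process is *powerful* against a class if $\sup_tE_t=\infty$ almost surely under each member. It *grows exponentially* if $\liminf_t t^{-1}\log E_t>0$ almost surely.

### 2.3 Regime-switching alternatives

**Definition 1.** The class $\mathcal A(\varepsilon,T)$ consists of the laws under which:

- the pairs are independent;
- time splits into consecutive *regimes* of at least $T$ rounds, on each of which the law of the pair is constant;
- $\sup_z\mu_t(z)\ge\varepsilon$ for every $t$.

The subclass $\mathcal A_*(\varepsilon,T)$ requires a single $z^*\in\mathbb R$ with $\mu_t(z^*)\ge\varepsilon$ for every $t$.

The statistician knows neither the regimes nor $z^*$. Let $T_{\rm s}(\varepsilon)$ be the least $T$ for which some e-process for $\mathcal H_0^{\rm s}$ is powerful against $\mathcal A_*(\varepsilon,T)$. Define $T_{\rm w}(\varepsilon)$ likewise for $\mathcal H_0^{\rm w}$.

### 2.4 Related work on non-stationary data

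The two nulls parallel those of Henzi and Ziegel (2022) and Choe and Ramdas (2024) for comparing forecasters. There the sign of a single score difference is at issue, so no unknown threshold has to be found.

The weak null can be tested with confidence bands for averaged conditional CDFs. The bands of Mineiro and Howard (2023) are always valid, and their width guarantee requires smoothness relative to a reference measure. Hultberg, Zachariah and Ribeiro (2026) dispense with that measure by using the binary search tree of the observations. Their width on exchangeable data is of order $\sqrt{\log t/t}$, at which a gap $\varepsilon$ becomes visible after order $\varepsilon^{-2}L$ observations. Section 4 uses the same tree, together with chaining and a restart rule.

In learning theory, the critical drift for agnostic learning to accuracy $\varepsilon$ is of order $\varepsilon^3$ at fixed VC dimension (Barve and Long, 1997; Long, 1999). Blanchard (2024) determines, up to logarithms, the regret of smoothed online learning with an unknown base measure. A sequence with $r$ regimes is smooth with parameter $1/r$, so his bounds are a learning counterpart of (b). These rates correspond to about $\varepsilon^{-2}$ rounds of stability, whereas (a) and (c) need far fewer. A recent preprint (arXiv:2612.50299) asks a related question in a different model, where the null may switch between blocks of independent observations.

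We borrow three standard ideas. Nested intervals are the classical obstruction to learning thresholds online (Littlestone, 1988; Rakhlin, Sridharan and Tewari, 2015). Lower bounds from mixtures of alternatives go back to Le Cam. Opening a new bet in every round is familiar from Shiryaev–Roberts procedures and e-detectors (Shin, Ramdas and Rinaldo, 2024).

## 3 Testing the strong null

### 3.1 The building-block parlay

We use the observations themselves as thresholds. The first lemma shows that they land in the violation region often enough.

**Lemma 1 (Observed outcomes as thresholds).** Let $\mu=F_X-F_Y$ satisfy $\sup_z\mu(z)\ge\varepsilon$. Then $\mathbb P(\mu(X)>v)\ge\varepsilon-v$ for $0\le v<\varepsilon$. Consequently, for $k\ge2$,

$$
\mathbb E\big[(1+\mu(X))^{k-1}\big]\ge\frac{(1+\varepsilon)^k-1}{k}.
$$

*Proof.* Let $v>0$ and take $z$ with $\mu(z)>v$. Put $s=\sup\{y\le z:\mu(y)\le v\}$, which is finite because $\mu(-\infty)=0$. If $\mu(s)\le v$, let $A=(s,z]$. Otherwise $\mu(s-)\le v$, and we let $A=[s,z]$. In both cases $\mu>v$ on $A$, and

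$$
\mathbb P(X\in A)\ge\mathbb P(X\in A)-\mathbb P(Y\in A)\ge\mu(z)-v.
$$

Taking the supremum over $z$ gives the first claim, with $v=0$ following by a limit. Since $1+\mu\ge0$, the expectation is at least

$$
\varepsilon+\int_0^\varepsilon(k-1)(1+v)^{k-2}(\varepsilon-v)\,dv=\int_0^\varepsilon(1+v)^{k-1}\,dv.\qquad\square
$$

The basic bet of ACST multiplies wealth by $1+\lambda D_t(z)$. A *parlay* opened in round $s$ adopts $X_s$ as its threshold and reinvests in this bet for the next $k-1$ rounds. Its value at time $t\ge s$ is

$$
W_{s,t}=\prod_{\ell=s+1}^{t\wedge(s+k-1)}\big(1+\lambda D_\ell(X_s)\big),
$$

and we write $W_s$ for its final value. The skeptic splits her capital into $k$ accounts. Each account stakes a fraction $\theta$ on one parlay after another:

$$
E_t^{k,\lambda,\theta}=\frac1k\sum_{r=1}^k\ \prod_{s\le t,\ s\equiv r\ ({\rm mod}\ k)}(1-\theta+\theta W_{s,t}).
$$

The *parlay e-process* goes all in, with $\lambda=1$, and mixes over the other parameters:

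$$
E_t=\sum_{k\ge2}\sum_{i\ge1}2^{1-k-i}\,E_t^{k,1,2^{-i}}. \tag{2}
$$

**Lemma 2 (Validity and growth).** Let $k\ge2$, $\lambda\in(0,1]$ and $\theta\in(0,1/2]$. Then $E^{k,\lambda,\theta}$ is a test supermartingale for $\mathcal H_0^{\rm s}$, and hence so is (2). If the pairs are independent, then almost surely

$$
\liminf_t\frac1t\log E_t^{k,\lambda,\theta}\ge\frac1k\liminf_t\frac1t\sum_{s\le t}\mathbb E\log(1-\theta+\theta W_s). \tag{3}
$$

In that case (2) grows exponentially whenever, for $\lambda=1$ and some $k$, we have $\liminf_t t^{-1}\sum_{s\le t}\mathbb EW_s>1$.

*Proof.* Each factor starts at one, and the parlays of one account occupy disjoint windows of time. In round $t$, at most one factor of the account changes, by $\theta\lambda W_{s,t-1}D_t(X_s)$ for some $s<t$. This increment has conditional mean $\theta\lambda W_{s,t-1}\mu_t(X_s)$, which is nonpositive under the null.

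By concavity, $\log E_t^{k,\lambda,\theta}\ge k^{-1}\sum_{s\le t}\log(1-\theta+\theta W_{s,t})$. The summands are bounded, and all but $k-1$ have reached their final values. The final values within each account are independent, so the strong law gives (3).

Finally, $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $0\le W_s\le2^k$. Therefore

$$
\mathbb E\log(1-\theta+\theta W_s)\ge\theta(\mathbb EW_s-1)-\theta^24^k,
$$

and a sufficiently small $\theta=2^{-i}$ proves the last claim. $\square$

### 3.2 A power-one guarantee for short regimes

**Theorem 1 (The parlay e-process is powerful).** The test supermartingale (2) grows exponentially under every member of $\mathcal A(\varepsilon,T)$, provided that some integer $k\ge2$ satisfies

$$
\Big(1-\frac{k-1}{T}\Big)\frac{(1+\varepsilon)^k-1}{k}>1. \tag{4}
$$

For small $\varepsilon$, this holds whenever $T\ge(L+2\log L+5)/\varepsilon$.

*Proof.* Call the window $\{s,\dots,s+k-1\}$ *broken* if it meets more than one regime. Each regime boundary breaks at most $k-1$ windows, so broken windows have upper density at most $(k-1)/T$. On these we use only $W_s\ge0$.

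On an unbroken window, conditioning on $X_s$ gives $\mathbb EW_s=\mathbb E[(1+\mu_s(X_s))^{k-1}]$. Lemmas 1 and 2 now give the first claim.

For the second claim, take $k=\lceil(L+2\log L+2)/\varepsilon\rceil$. The first factor in (4) is at least $3/(L+2\log L+5)$. The second is $(1+o(1))e^2L$. $\square$

For example, when $\varepsilon=0.01$, condition (4) holds with $k=900$ and $T=1020$.

**Remark 1 (Why all in?).** A parlay loses at most its stake, whether the threshold is poor or the regime ends. With probability at least $1/k$, its threshold has a gap above $\varepsilon-1/k$, and its expected return within a regime is then at least of order $(1+\varepsilon)^k$. The gain outweighs the loss once $k\varepsilon$ exceeds roughly $\log k$. The variance can be enormous, but a small stake $\theta$ turns any positive edge into positive growth.

### 3.3 A matching lower bound

We construct alternatives that conceal the location of the upside along *every* possible history of a regime.

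**Example 1 (A cycle with one weak link).** Take an equispaced grid $z_0<\dots<z_N$ spanning an interval $I$, and call $[z_{i-1},z_i)$ *cell* $i$. Let $b=1/(N+1)$, $0<\gamma<b$ and $0\le h<b$. For $j\in\{1,\dots,N\}$, define a law $Q_{j,h}$ by the following table.

| Outcome $(X,Y)$ | Probability |
|---|---|
| Long step up, $(z_0,z_N)$ | $b-\gamma$ |
| Step down across cell $i$, $(z_i,z_{i-1})$, for $i=1,\dots,N$ | $b-h\,\mathbf 1(i=j)$ |
| Tie, $(z_0,z_0)$ | $\gamma+h$ |

The gap equals $h-\gamma$ on cell $j$, equals $-\gamma$ on the other cells, and vanishes elsewhere.

The upside at $j$ is created by removing mass, so no single observation points to $j$. Evidence for $j$ can only be collected against its competitors, one at a time.

**Lemma 3 (No short history reveals the upside).** Let $h>0$ and $a=h/b$, and suppose that

$$
\frac{ka}{N(1-a)}\le\log\frac{N\gamma}{h}. \tag{5}
$$

Draw $J$ uniformly from $\{1,\dots,N\}$. Given $J$, draw independent pairs from $Q_{J,h_1},Q_{J,h_2},\dots$, where the $h_\ell\in[0,h]$ are fixed. After any history of at most $k$ pairs, the conditional gap of the next pair is nonpositive everywhere.

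*Proof.* Let $n_j$ count the observed steps down across cell $j$. The posterior probability $\pi_j$ is proportional to a product of $n_j$ factors of the form $1-h_\ell/b$. This product lies in $[(1-a)^{n_j},1]$. Since $\sum_in_i\le k$, the AM–GM inequality gives

$$
\pi_j\le\frac1{\sum_i(1-a)^{n_i}}\le\frac{(1-a)^{-k/N}}N\le\frac1N\exp\Big\{\frac{ka}{N(1-a)}\Big\}\le\frac\gamma h.
$$

The conditional gap on cell $j$ is at most $h\pi_j-\gamma\le0$. $\square$

To keep the violated threshold fixed forever, we nest the regimes.

**Example 2 (Nested regimes).** Take $h=\varepsilon+\gamma$ and $I_1=[0,1]$. Given indices $J_1,J_2,\dots$, regime $r$ consists of $T$ independent draws from $Q_{J_r,h}$ on the interval $I_r$. The next interval $I_{r+1}$ is the closed middle third of cell $J_r$ of $I_r$.

The point $z^*\in\bigcap_rI_r$ has gap exactly $\varepsilon$ in every round. Each index sequence therefore defines a member of $\mathcal A_*(\varepsilon,T)$. Let $\mathbb M$ be the mixture of these laws over i.i.d. uniform indices.

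**Theorem 2 (A permanent upside that no valid test detects).** Let $\varepsilon$ be small and $T\le(L-2\log L-5)/\varepsilon$. Then a mixture of members of $\mathcal A_*(\varepsilon,T)$ belongs to $\mathcal H_0^{\rm s}$. Hence every level-$\alpha$ sequential test of $\mathcal H_0^{\rm s}$ has power at most $\alpha$ against some member of $\mathcal A_*(\varepsilon,T)$.

*Proof.* In Example 2, take $\gamma=\varepsilon/L$ and $N=\lceil1/(\varepsilon L)\rceil$. Then $a=1/L+O(L^{-2})$. With $k=T$, the left side of (5) is

$$
T\varepsilon\,\frac{(1+1/L)(1+1/N)}{1-a}\le T\varepsilon\Big(1+\frac4L\Big)\le L-2\log L-1.
$$

The right side is $\log\{N/(L+1)\}\ge L-2\log L-1$, so (5) holds.

In a round of regime $r$, condition on the past data and on $J_1,\dots,J_{r-1}$. The posterior of $J_r$ depends only on the data from the current regime, so Lemma 3 makes the conditional gap nonpositive. The tower property gives $\mathbb M\in\mathcal H_0^{\rm s}$.

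It follows that $\mathbb M(\tau<\infty)\le\alpha$ for any level-$\alpha$ test. This probability is the average power against the members of the mixture. $\square$

Theorems 1 and 2 together identify the critical length, including its leading constant.

**Corollary 1.** For small $\varepsilon$,

$$
\big|\varepsilon\,T_{\rm s}(\varepsilon)-\log(1/\varepsilon)\big|\le2\log\log(1/\varepsilon)+6.
$$

**Remark 2 (Ordinal data).** Nesting serves only to fix $z^*$. If every regime uses the same grid, Theorem 2 holds for $\mathcal A(\varepsilon,T)$ on a known ordinal scale with $\lceil1/(\varepsilon L)\rceil+1$ levels.

**Remark 3 (Independent prospects).** The logarithm is not caused by dependence within pairs. Take a grid $z_0<\dots<z_{N+2}$, and give both $X$ and $Y$ mass $b=(1-\gamma)/(N+1)$ at each of $z_1,\dots,z_{N+1}$. Put the remaining mass $\gamma$ of $X$ at $z_{N+2}$, and that of $Y$ at $z_0$.

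For index $j$, move mass $h$ of $Y$ from $z_j$ to $z_{N+2}$, and mass $h$ of $X$ from $z_{j+1}$ to $z_{N+2}$. Draw $X$ and $Y$ independently. The gap is $h-\gamma$ on $[z_j,z_{j+1})$ and $-\gamma$ on the other cells. The likelihood of $j$ is again proportional to $(1-h/b)^{n_j}$, now with $\sum_jn_j\le2k$. Theorem 2 therefore holds for alternatives with independent coordinates when its bound on $T$ is halved.

### 3.4 Gradual drift

Abrupt changes are not essential. Let $\mathcal D(\varepsilon,\Delta)$ consist of sequences of independent pairs such that $\sup_z\mu_t(z)\ge\varepsilon$ for all $t$ and consecutive laws are within $\Delta$ in total variation. The violated threshold may move.

**Proposition 1 (Critical drift).** Let $\varepsilon$ be small. If $\Delta\le\varepsilon^2/(50L)$, then (2) grows exponentially under every member of $\mathcal D(\varepsilon,\Delta)$. If $\Delta\ge160\varepsilon^2/L$, then a mixture of members of $\mathcal D(\varepsilon,\Delta)$ belongs to $\mathcal H_0^{\rm s}$.

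The proof is in Appendix A.1.

## 4 Testing the weak null

### 4.1 A lower bound

Under the weak null, negative gaps in ordinary regimes can offset positive gaps during a lucky streak. This removes the skeptic's advantage.

**Theorem 3 (Short regimes defeat every test of the weak null).** Let $\varepsilon\le1/200$ and $T\ge1$, and put

$$
p=2\exp\{-1/(1800\,T\varepsilon^2)\}.
$$

Every level-$\alpha$ sequential test of $\mathcal H_0^{\rm w}$ has power at most $\alpha+2p$ against some member of $\mathcal A_*(\varepsilon,T)$.

*Proof.* Use Example 2 with $N=2$, $\gamma=5\varepsilon$ and $h=6\varepsilon$, so that $a=18\varepsilon$. All gaps below are computed under $\mathbb M$ in the data filtration.

*Most regimes are calm.* Within regime $r$, the posterior probability of $J_r=1$ is a martingale started at $1/2$. Each observation changes its log-odds by at most $-\log(1-a)\le20\varepsilon$, and hence changes the probability by at most $5\varepsilon$.

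Call the regime *calm* if this probability stays in $[1/3,2/3]$. By the maximal Azuma–Hoeffding inequality, a regime fails to be calm with probability at most $p$. These events are i.i.d. across regimes. Let $A$ be the event that, for every $r$, at least half of the first $r$ regimes are calm. The gambler's ruin formula gives $\mathbb M(A^c)\le2p$.

*The cumulative gap is nonpositive on $A$.* In the first round of a regime, its index is uniform given the past, so $\mu_t\le0$ everywhere. That observation reveals $I_r$, because the possible intervals at stage $r$ are disjoint. In the other $T-1$ rounds, the gap vanishes outside the two cells of $I_r$. On those cells it is always at most $\varepsilon$, and in a calm regime it is at most $\frac23h-\gamma=-\varepsilon$.

Fix any $z$. By nesting, the regimes whose cells contain $z$ form an initial segment. Over that segment, bound $\sum_{\ell\le t}\mu_\ell(z)$ by summing the roundwise bounds $0$, $-\varepsilon$ and $\varepsilon$ just obtained. This sum is monotone within each regime, and on $A$ it is nonpositive at the end of each regime. It is therefore nonpositive throughout. Later regimes contribute only nonpositive terms.

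*Coupling with a null law.* Let $\sigma$ be the first $t$ at which $\sum_{\ell\le t}\mu_\ell(z)>0$ for some $z$. The event $\{\sigma=t\}$ belongs to $\mathcal F_{t-1}$. We may thus define a law $\mathbb P$ that follows $\mathbb M$ before round $\sigma$ and outputs $X_t=Y_t=0$ from round $\sigma$ on.

Then $\mathbb P\in\mathcal H_0^{\rm w}$, and its total variation distance from $\mathbb M$ is at most $\mathbb M(A^c)$. Hence $\mathbb M(\tau<\infty)\le\alpha+2p$. $\square$

### 4.2 A matching e-process

We penalize the one-sided Kolmogorov–Smirnov statistic by an observable measure of non-stationarity.

Fix $n\in\{4,4^2,\dots\}$ and $\rho=0.9$. We divide a real adapted sequence $(Z_t)$ into *epochs*, each of which grows its own binary search tree. The nodes are open intervals, and the root $\mathbb R$ has depth zero. An observation that falls in an unsplit node becomes its *pivot* and splits it into two open children.

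The *count* of a node is the number of the epoch's observations that lie in it. The epoch ends with the first observation that makes the count of some depth-$j$ node exceed $n\rho^j$. Let $\nu_{t,n}^Z$ be the number of epochs begun by time $t$, and put

$$
U_t^Z(z)=\sum_{\ell\le t}\big[\mathbf 1(Z_\ell\le z)-\mathbb P(Z_\ell\le z\mid\mathcal F_{\ell-1})\big].
$$

**Lemma 4 (Epochs control the CDF error).** There is an absolute constant $K\ge1$ for which the following hold.

(a) Under every law and for every finite stopping time $\tau$,

$$
\mathbb E\exp\Big\{n^{-1/2}\sup_zU_\tau^Z(z)-K\nu_{\tau,n}^Z\Big\}\le1.
$$

(b) If the $Z_t$ are independent, with a law that is constant on regimes of at least $T$ rounds, then $\limsup_t\nu_{t,n}^Z/t\le8/n+2/T$ almost surely.

The proof is in Appendix A.2. Define $\widetilde E_t=\sum_{i\ge1}2^{-i}\widetilde E_{t,4^i}$, where

$$
\widetilde E_{t,n}=\exp\Big\{\frac1{2\sqrt n}\sup_z\sum_{\ell\le t}D_\ell(z)-\frac K2\big(\nu_{t,n}^X+\nu_{t,n}^{-Y}\big)\Big\}.
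$$

**Theorem 4 (A powerful e-process for the weak null).** The process $\widetilde E$ is an e-process for $\mathcal H_0^{\rm w}$. If $\varepsilon\in(0,1]$ and $T\ge C\varepsilon^{-2}$, then $\liminf_tt^{-1}\log\widetilde E_t\ge c\varepsilon^2$ almost surely under every member of $\mathcal A_*(\varepsilon,T)$.

*Proof.* We have $D_\ell(z)=\mathbf 1(X_\ell\le z)+\mathbf 1(-Y_\ell<-z)-1$. Under the weak null, taking a left limit in the second stream,

$$
\sum_{\ell\le t}D_\ell(z)\le\sum_{\ell\le t}[D_\ell(z)-\mu_\ell(z)]\le\sup_yU_t^X(y)+\sup_yU_t^{-Y}(y).
$$

Validity follows from Lemma 4(a) and the Cauchy–Schwarz inequality.

For power, choose $n=4^i$ with $40K/\varepsilon\le\sqrt n<80K/\varepsilon$, and suppose that $T\ge(80K/\varepsilon)^2$. The strong law at $z^*$ and Lemma 4(b) give

$$
\liminf_t\frac1t\log\widetilde E_t\ge\frac\varepsilon{2\sqrt n}-\frac{10K}n\ge\frac\varepsilon{4\sqrt n}\ge\frac{\varepsilon^2}{320K}.\qquad\square
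$$

When $T\varepsilon^2\le1/4000$, Theorem 3 has $2p<1/2$, which rules out a powerful e-process. This gives the second critical length.

**Corollary 2.** For small $\varepsilon$, we have $c\,\varepsilon^{-2}\le T_{\rm w}(\varepsilon)\le C\varepsilon^{-2}$.

## 5 The growth rate between the two thresholds

Between the two critical lengths, only the strong null can be rejected with power one. Doing so is necessarily slow.

Let $G(\varepsilon,T)$ be the supremum of all $g$ such that some e-process for $\mathcal H_0^{\rm s}$ satisfies $\liminf_tt^{-1}\log E_t\ge g$ almost surely under every member of $\mathcal A_*(\varepsilon,T)$.

**Proposition 2 (The price of short regimes).** For small $\varepsilon$ and $20L/\varepsilon\le T\le\varepsilon^{-2}$,

$$
\exp\Big\{-\frac{49L^2}{T\varepsilon^2}\Big\}\le G(\varepsilon,T)\le\exp\Big\{-\frac1{1800\,T\varepsilon^2}\Big\}.
$$

The proof is in Appendix A.3. In particular, if $T\sim\varepsilon^{-\beta}$ with $1<\beta<2$, then $G=\exp\{-\varepsilon^{-(2-\beta)+o(1)}\}$. Corollary 1 thus marks the boundary of consistency, while a useful worst-case speed requires regimes of length close to $\varepsilon^{-2}$.

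## 6 Discussion

The power-one guarantee of ACST extends, with a different use of their bets, to regimes of length $(1+o(1))\varepsilon^{-1}\log(1/\varepsilon)$. No test of their strong null improves on this leading term. Passing to their weak null nearly squares the required length. The lower bounds use the serial dependence that both nulls permit, so they do not apply to tests that are valid only for independent data.

For a fixed threshold, the obstruction depends on having uncountably many candidates. Suppose that $z^*$ lies in a known countable set. Each product $\prod_{\ell\le t}(1+\lambda D_\ell(z))$ is an e-process for the weak null, since multiplying it by $\exp\{-\lambda\sum_{\ell\le t}\mu_\ell(z)\}\ge1$ gives a supermartingale. A countable mixture over $z$ and $\lambda\in(0,1)$ is then powerful even for $T=1$. The same argument covers higher-order dominance with a known lower bound on the outcomes, because the normalized generators of ACST are continuous in $z$ in the supremum norm.

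Three questions remain open. We have not identified the second-order term in Corollary 1. For independent prospects, Theorem 1 and Remark 3 place the leading constant only between $1/2$ and $1$. Finally, the two exponents in Proposition 2 differ by a factor of order $L^2$.

## Appendix A: Omitted proofs

### A.1 Proof of Proposition 1

*Slow drift.* Consecutive gaps differ by at most $2\Delta$ at every threshold. Take $k-1=\lceil5L/\varepsilon\rceil$, so that $2\Delta(k-1)\le\varepsilon/4$ for small $\varepsilon$.

By Lemma 1, the event $\mu_s(X_s)>\varepsilon/2$ has probability at least $\varepsilon/2$. On this event, the gap at $X_s$ stays above $\varepsilon/4$ for the next $k-1$ rounds. Hence, for every $s$,

$$
\mathbb EW_s=\mathbb E\prod_{\ell=s+1}^{s+k-1}\big(1+\mu_\ell(X_s)\big)\ge\frac\varepsilon2\Big(1+\frac\varepsilon4\Big)^{k-1}=\varepsilon^{-1/4+o(1)}>2.
$$

Lemma 2 gives exponential growth.

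*Fast drift.* Place two copies of Example 1 on disjoint intervals, with $\gamma=\varepsilon$, $h=6\varepsilon$ and $N=\lceil\varepsilon^{-1/2}\rceil$. Put

$$
m=\lfloor L/(26\varepsilon)\rfloor,\qquad h_t=\frac hm\operatorname{dist}(t,2m\mathbb Z)\in[0,h].
$$

In round $t$, a fair coin decides whether the pair comes from $Q_{J,h_t}$ on the first copy or from $Q_{J',h-h_t}$ on the second. Each index starts uniform and is redrawn independently whenever its copy's parameter, $h_t$ or $h-h_t$, is zero.

Fix all the indices. Since $Q_{j,0}$ does not depend on $j$, consecutive laws differ by at most $h/m\le160\varepsilon^2/L$. One of the two parameters is always at least $3\varepsilon$, which gives a gap of at least $(3\varepsilon-\gamma)/2=\varepsilon$. Each index sequence therefore defines a member of $\mathcal D(\varepsilon,\Delta)$.

An index is used for at most $2m$ rounds. With $k=2m$, the left side of (5) is $(6/13+o(1))L$ and the right side is at least $L/2-\log6$. Conditionally on the past coins, Lemma 3 applies to each copy. The mixture over indices thus belongs to $\mathcal H_0^{\rm s}$. $\square$

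### A.2 Proof of Lemma 4

**Part (a).** Condition on the past at the start of an epoch. Renumber its rounds as $1,\dots,\sigma$, where $\sigma\le n+1$, and restart $U$ at zero. We first bound

$$
R=\max_{0\le t\le\sigma}\ \sup_zU_t(z).
$$

Index the potential nodes by binary words $v$, and write $|v|$ for the depth. For a split node, let $H_v$ be the part of it that lies at or below its pivot. Let $\xi_{v,\ell}$ indicate that $\ell\le\sigma$, that $v$ was split before round $\ell$, and that $Z_\ell\in H_v$. Put

$$
u_v(t)=\sum_{\ell\le t}\big(\xi_{v,\ell}-\mathbb E[\xi_{v,\ell}\mid\mathcal F_{\ell-1}]\big).
$$

*Step 1: decomposition along a search path.* Fix $z$ and $t<\sigma$. Let $V$ be the set of nodes, split by time $t$, that contain $z$ and have pivot at most $z$. It has at most one node at each depth.

Just before round $\ell\le t$, the half-line $(-\infty,z]$ is the disjoint union of a remainder and the sets $H_v$ for those $v\in V$ that are already split. The remainder is either empty or contained in the unsplit node that contains $z$. Each observation in the remainder therefore splits a node containing $z$.

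A split node at depth $j$ has count at least one, so $n\rho^j\ge1$ and $j\le10\log n$. Thus at most $1+10\log n$ observations fall in remainders. Dropping the conditional probabilities of the remainders gives

$$
U_t(z)\le1+10\log n+\sum_{v\in V}u_v(t). \tag{6}
$$

*Step 2: concentration at each node.* Let $\eta>0$. Since $\eta-\eta^2/2\le\log(1+\eta)$, a Bernoulli variable $\xi$ with mean $q$ satisfies $\mathbb Ee^{(\eta-\eta^2/2)\xi}\le1+\eta q\le e^{\eta q}$. Consequently,

$$
\exp\Big\{\eta u_v(t)-\frac{\eta^2}2\sum_{\ell\le t}\xi_{v,\ell}\Big\}
$$

is a supermartingale. For $t<\sigma$, the sum is at most $n\rho^{|v|}$. Ville's inequality with $\eta=\sqrt{2y/(n\rho^{|v|})}$ gives, for $y>0$,

$$
\mathbb P\Big(\exists t<\sigma:\ u_v(t)\ge\sqrt{2n\rho^{|v|}y}\Big)\le e^{-y}.
$$

Apply this with $y+2j+1$ in place of $y$ to each of the $2^j$ words of length $j$. The failure probabilities sum to at most $e^{-y}$. The last round of the epoch increases $U$ by at most one. By (6), with probability at least $1-e^{-y}$,

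$$
R\le2+10\log n+\sqrt{2n}\sum_{j\ge0}\rho^{j/2}\sqrt{y+2j+1}\le C\sqrt n\,(1+\sqrt y).
$$

It follows that $\mathbb Ee^{R/\sqrt n}\le\int_0^\infty e^{C(1+\sqrt y)-y}\,dy\le e^K$ for an absolute constant $K\ge1$.

*Step 3: combining epochs.* Let $R_i$ be this maximum for epoch $i$, which ends at time $\sigma_i$. By Step 2, the product $\prod_{i\le r}\exp(R_i/\sqrt n-K)$ is a nonnegative supermartingale with respect to $(\mathcal F_{\sigma_r})_r$.

Since $\{\nu_{\tau,n}^Z\le r\}=\{\tau\le\sigma_r\}$, the index $\nu_{\tau,n}^Z$ is a stopping time for this filtration. Moreover, $\sup_zU_\tau^Z(z)\le\sum_{i\le\nu_{\tau,n}^Z}R_i$. Optional stopping proves (a).

**Part (b).** Grow a tree from $m=n/4$ i.i.d. observations, and let $c_v$ be the final counts. By exchangeability, the pivot of a nonempty node $v$ is uniform among the $c_v$ observations in $v$. If its rank is $i$, with ties broken at random, the children have counts at most $i-1$ and $c_v-i$. The sum of their squared counts therefore has conditional mean at most

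$$
\frac1{c_v}\sum_{i=1}^{c_v}\big[(i-1)^2+(c_v-i)^2\big]\le\frac23c_v^2.
$$

Hence $\mathbb E\sum_{|v|=j}c_v^2\le(2/3)^jm^2$. By Markov's inequality, an epoch of i.i.d. data ends within $m$ rounds with probability at most

$$
\frac1{16}\sum_{j\ge0}\Big(\frac2{3\rho^2}\Big)^j<\frac12.
$$

Call an epoch *short* if it lasts at most $m$ rounds and lies within one regime. Coupling with an i.i.d. continuation of the current regime shows that each epoch is short with conditional probability at most $1/2$. By the strong law for bounded martingale differences, asymptotically at least half of the epochs are not short.

An epoch that is not short lasts more than $m$ rounds or contains a regime boundary. At most $t/m+t/T$ such epochs are completed by time $t$. This proves (b). $\square$

### A.3 Proof of Proposition 2

*Upper bound.* Take $\mathbb M$ and $p$ from the proof of Theorem 3. Define $\mathbb P$ to have the same one-step conditional laws as $\mathbb M$, with one exception. Whenever the posterior probability of $J_r=1$ for the current regime lies outside $[1/3,2/3]$, let $\mathbb P$ use $(Q_{1,h}+Q_{2,h})/2$ on the current interval. All its conditional gaps are nonpositive, so $\mathbb P\in\mathcal H_0^{\rm s}$.

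The two laws have the same finite support on each $\mathcal F_t$. Let $\Lambda_t$ be the likelihood ratio of $\mathbb M$ to $\mathbb P$ there. Its one-step factors equal one in calm regimes and never exceed $1/(1-a)\le e^{20\varepsilon}$. By the strong law, $\limsup_tt^{-1}\log\Lambda_t\le20\varepsilon p$ almost surely under $\mathbb M$.

For any e-process $E'$ for $\mathcal H_0^{\rm s}$,

$$
\mathbb M(E'_t\ge t^2\Lambda_t)=\mathbb E_{\mathbb P}\big[\Lambda_t\mathbf 1(\Lambda_t\le E'_t/t^2)\big]\le t^{-2}.
$$

By Borel–Cantelli, $\limsup_tt^{-1}\log E'_t\le20\varepsilon p$ almost surely under $\mathbb M$, and hence under some member of the mixture. Since $40\varepsilon\le1$, this is the stated bound.

*Lower bound.* Put $\kappa=\lfloor T/2\rfloor\ge T/3$. Use parlays with $k=\kappa+1$ and $\lambda=4L/(\kappa\varepsilon)\le1$. The unbroken windows have lower density at least $1/2$.

For the analysis, define $W'_s\le W_s$ as follows. Suppose that the window is unbroken and that $\mu_s(X_s)>\varepsilon/2$. Independently replace each $D_\ell(X_s)$ by $-1$ with the probability that lowers its mean, given $X_s$, to exactly $\varepsilon/2$. Let $W'_s$ be the resulting product. In all other cases, set $W'_s=0$.

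On an unbroken window, Lemma 1 gives

$$
\mathbb EW'_s\ge\frac\varepsilon2\Big(1+\frac{2L}\kappa\Big)^\kappa=\frac{1+o(1)}{2\varepsilon}\ge4.
$$

On every window,

$$
\mathbb E[(W'_s)^2]\le(1+\lambda\varepsilon+\lambda^2)^\kappa\le B:=\exp\Big\{4L+\frac{48L^2}{T\varepsilon^2}\Big\}.
$$

Using $W_s\ge W'_s$ and $\log(1+x)\ge x-x^2$, we obtain

$$
\mathbb E\log(1-\theta+\theta W_s)\ge\theta(\mathbb EW'_s-1)-2B\theta^2.
$$

Take $\theta=1/(4B)$. By (3), the growth rate is at least $(\theta-2B\theta^2)/k=1/(8Bk)$. Since $k\le T\le\varepsilon^{-2}$, this is at least $\exp\{-49L^2/(T\varepsilon^2)\}$ for small $\varepsilon$. $\square$
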